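\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Lower bounds for super-identical pseudospectra]{Super-identical pseudospectra: lower bounds of optimal order for squares, powers and holomorphic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ransford and Walsh proved that $\|p(A)\|\le\sqrt{N-2}\,\|p(B)\|$ for all polynomials $p$ when $A,B$ are $N\times N$ matrices with super-identical pseudospectra and $N\ge4$. We show that the order $\sqrt N$ cannot be lowered even for the single polynomial $z^2$, nor for any other fixed holomorphic function that is neither constant nor a M\"obius map. For each large $N$, we also construct one such pair, of spectral radius less than $1$, for which all the ratios $\|A^n\|/\|B^n\|$ with $n\ge2$, as well as $\sup_n\|A^n\|/\sup_n\|B^n\|$, are of order $\sqrt N$. Finally, we characterize the finite families of functions whose ratios can be made large simultaneously when the size of the matrices is unrestricted.
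\end{abstract}

\maketitle

\section{Introduction and statement of results}\label{S:intro}

Two complex $N\times N$ matrices $A,B$ have \emph{super-identical pseudospectra} if, for each $z\in\CC$, the matrices $A-zI$ and $B-zI$ have the same singular values, counted with multiplicity. We then write $A\sim B$. Throughout, $\|\cdot\|$ is the operator norm. We begin with our principal theorem.

\begin{theorem}\label{T:function}
Let $f$ be holomorphic on a domain $\Omega\subset\CC$, and neither constant nor a M\"obius map. Let $m\ge2$ be an integer, let $0<\kappa<\sqrt m$ and let $N\ge10m$. Then there are $N\times N$ matrices $A\sim B$, whose spectrum is a single point of $\Omega$, such that
\[
\|f(A)\|>\kappa\|f(B)\|.
\]
If $f(z)=z^2$ and $\Omega=\CC$, then $A,B$ may be taken real, with $A^4=B^4=0$.
\end{theorem}

In the opposite direction, Ransford and Walsh \cite[Theorem~1.3]{RW} deduced from their four-mean theorem that, if $N\ge4$ and $A\sim B$, then
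\begin{equation}\label{E:RW}
\|p(A)\|\le\sqrt{N-2}\,\|p(B)\|
\end{equation}
for every polynomial $p$. Let $C_f(N)$ be the least constant $C$ such that $\|f(A)\|\le C\|f(B)\|$ for all $N\times N$ matrices $A\sim B$ with spectrum in $\Omega$. The two results together determine its order of growth.

\begin{corollary}\label{C:function}
Let $f$ be holomorphic and non-constant on $\Omega$, and let $N\ge20$. If $f$ is a M\"obius map, then $C_f(N)=1$. Otherwise
\[
\sqrt{\lfloor N/10\rfloor}\le C_f(N)\le\sqrt{N-2}.
\]
\end{corollary}

\begin{proof}
M\"obius maps preserve the relation $\sim$ (Lemma~\ref{L:det} below), which gives the first assertion. The lower bound is Theorem~\ref{T:function}. If $A\sim B$, then $A,B$ share a characteristic polynomial, so a single polynomial $p$ satisfies $f(A)=p(A)$ and $f(B)=p(B)$. The upper bound now comes from \eqref{E:RW}.
\end{proof}

\begin{remarks}
(i) In particular, the constant in \eqref{E:RW} cannot be replaced by one that depends only on the degree of $p$ and on the degree of the minimal polynomial of $A$.

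(ii) In our examples for $z^2$, the squared singular values of $A^2$ and $B^2$ tend, after normalization, to $(m,0,\dots,0)$ and $(1,\dots,1,0,\dots,0)$, with $m$ ones. Apart from extra zeros, these are the tuples that give equality in the four-mean theorem \cite[Theorem~1.1]{RW}.

(iii) We do not claim that the number $10$, or the numbers $3$ and $13$ below, are best possible.
\end{remarks}

The background to these results is the question of how much the pseudospectra of a matrix reveal about its behaviour; see \cite{TE}. Suppose first that $A,B$ merely have \emph{identical pseudospectra}, meaning that the smallest singular values of $A-zI$ and $B-zI$ agree for all $z$. Ransford \cite{Ra} gave nilpotent examples in which $\|A^n\|/\|B^n\|$ is arbitrarily large for $2\le n\le(N-3)/2$. Ransford and Raouafi \cite{RR} showed that $\|f(A)\|/\|f(B)\|$ is bounded independently of $A,B,N$ if $f$ is a M\"obius map, and is unbounded, already for $N=6$, for every other non-constant $f$. Ostermann \cite{Os} made the ratios for any two prescribed exponents $n\ge2$ large at the same time, with $N=10$.

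Super-identical pseudospectra were introduced by Fortier Bourque and Ransford \cite{FR}, who proved \eqref{E:RW} with the constant $\sqrt N$ and left open whether this is optimal. They also found a family of $4\times4$ examples, which is used in \cite{RW} to make $\|A^2\|/\|B^2\|$ approach $\sqrt2$. We know of no published example with a ratio exceeding $\sqrt2$, for any polynomial in any dimension.

In applications, one is often less interested in an individual power than in the transient peak $\sup_n\|A^n\|$. By the Kreiss matrix theorem (see \cite{TE}), ordinary pseudospectra determine the peak to within a factor $eN$. By \eqref{E:RW}, the full set of singular values reduces this to $\sqrt{N-2}$. Our second theorem shows that no further reduction in order is possible, and that one pair of matrices can serve for all powers at once.

\begin{theorem}\label{T:powers}
Let $m\ge2$ be an integer and let $0<\kappa<\sqrt m$.
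\begin{enumerate}[\normalfont(i)]
\item If $N\ge3m$, then there are real $N\times N$ matrices $A\sim B$, of spectral radius less than $1$, such that
\[
\sup_{n\ge0}\|A^n\|>\kappa\sup_{n\ge0}\|B^n\|.
\]
\item If $N\ge13m$, then they may be chosen so that, in addition,
\[
\|A^n\|>\kappa\|B^n\|>0\quad\text{for every }n\ge2.
\]
\end{enumerate}
\end{theorem}

The exponent $n=1$ has to be excluded, since $A\sim B$ implies $\|A\|=\|B\|$. The theorem concerns ratios only: in our examples the peak of $B$ is itself large.

Part (ii) raises the question of which families of functions can be treated by a single pair. Let us say that a non-empty finite set $\cG$ of holomorphic functions on $\Omega$ is \emph{of M\"obius type} if the linear span of $\cG\cup\{1\}$ has a basis consisting of $1$ and M\"obius maps. For finite families, such sets are the only obstruction.

\begin{theorem}\label{T:family}
Let $\cF$ be a non-empty finite set of holomorphic functions on a domain $\Omega$.
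\begin{enumerate}[\normalfont(i)]
\item Suppose that some subset of $\cF$ is of M\"obius type. Then there is a constant $C=C(\cF)$ such that, for all $A\sim B$ of any size with spectrum in $\Omega$, at least one $f\in\cF$ satisfies $\|f(A)\|\le C\|f(B)\|$.
\item Suppose that no subset of $\cF$ is of M\"obius type. Then there is an integer $K=K(\cF)$ such that, for every integer $m\ge2$, every $\kappa\in(0,\sqrt m)$ and every $N\ge Km$, there are $N\times N$ matrices $A\sim B$ with spectrum in $\Omega$ for which
\[
\|f(A)\|>\kappa\|f(B)\|\quad\text{for every }f\in\cF.
\]
\end{enumerate}
\end{theorem}

For instance, $\{z^2,\,z^2+z\}$ falls under (ii). The family $\{z+1/z,\,z-1/z\}$ falls under (i), although Theorem~\ref{T:function} applies to each of its members. For identical pseudospectra and $N=10$, Ostermann gave a sufficient condition for two functions to have simultaneously large ratios, and asked for a necessary and sufficient one \cite[Theorem~1.2 and Section~4]{Os}. Thanks to the bound of \cite{RR} for M\"obius maps, our proof of (i) also works for identical pseudospectra. So Theorem~\ref{T:family} answers the variant of her question in which the size is unrestricted.

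Section~\ref{S:det} collects the determinant identities that we need. The main construction is in Section~\ref{S:squares}: it turns two isospectral tridiagonal matrices into two matrices with super-identical pseudospectra, and it yields Theorem~\ref{T:function}. A second construction leads to Theorem~\ref{T:powers} in Section~\ref{S:powers}. Section~\ref{S:family} is devoted to Theorem~\ref{T:family}.

\section{Determinant identities}\label{S:det}

For a square matrix $A$, and for $t>0$, $z\in\CC$ and $x\in\CC^4$, we put
\begin{align*}
L_A=L_A(t,z)&:=tI+(A-zI)^*(A-zI),\\
\Delta_A(x)&:=\det(x_0I+x_1A+x_2A^*+x_3A^*A).
\end{align*}
Criteria of the following kind go back to \cite{FR}. We include the short proof.

\begin{lemma}\label{L:det}
The following are equivalent:
\begin{enumerate}[\normalfont(i)]
\item $A\sim B$;
\item $\det L_A(t,z)=\det L_B(t,z)$ for all $t>0$ and $z\in\CC$;
\item $\Delta_A=\Delta_B$.
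\end{enumerate}
If they hold, then $\psi(A)\sim\psi(B)$ for every M\"obius map $\psi$ whose pole is not an eigenvalue of $A$.
\end{lemma}

\begin{proof}
The roots of $t\mapsto\det L_A(t,z)$ are the negatives of the squared singular values of $A-zI$, so (i) and (ii) are equivalent. We have
\[
\det L_A(t,z)=\Delta_A(t+z\bar z,-\bar z,-z,1),
\]
so (iii) implies (ii). Conversely, (ii) is a polynomial identity in $t,z,\bar z$, and it persists when these are treated as independent complex variables. Hence $\Delta_A=\Delta_B$ on the hyperplane $x_3=1$, and (iii) follows by homogeneity.

Let $\psi(z)=(az+b)/(cz+d)$, and put $X:=aA+bI$ and $Y:=cA+dI$. Then
\[
\det L_{\psi(A)}(t,z)=\frac{\det\bigl(tY^*Y+(X-zY)^*(X-zY)\bigr)}{\det(Y^*Y)}.
\]
Numerator and denominator are values of $\Delta_A$ at points independent of $A$. This gives the last assertion.
\end{proof}

The relation $\sim$ is clearly preserved by direct sums. If $A\sim B$ and $\lambda$ is one of their eigenvalues, then adjoining a summand $\lambda I$ to both changes none of the norms $\|f(A)\|$ and $\|f(B)\|$. It therefore suffices to construct each of our examples for the smallest admissible $N$.

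Given an $N\times N$ matrix $S$ and an $r\times N$ matrix $E$, we write
\[
[S;E]:=\begin{pmatrix}0_r&E\\0&S\end{pmatrix}.
\]
If $f$ is holomorphic near $0$ and near the spectrum of $S$, then
\begin{equation}\label{E:calculus}
f([S;E])=\begin{pmatrix}f(0)I&Ef_1(S)\\0&f(S)\end{pmatrix},
\quad\text{where } f_1(z):=\frac{f(z)-f(0)}{z}.
\end{equation}

\begin{lemma}\label{L:border}
With $\gamma:=t+|z|^2$, we have
\begin{align}
\det L_{[S;E]}&=\gamma^r\det\bigl(L_S+(t/\gamma)E^*E\bigr)\label{E:border1}\\
&=\det L_S\cdot\det\bigl(\gamma I_r+tEL_S^{-1}E^*\bigr).\label{E:border2}
\end{align}
In particular, suppose that $S\sim T$, and that $E,F$ are $r\times N$ matrices such that, for some $x\in\CC^4$,
\begin{align*}
E^*E&=x_0I+x_1S+x_2S^*+x_3S^*S,\\
F^*F&=x_0I+x_1T+x_2T^*+x_3T^*T.
\end{align*}
Then $[S;E]\sim[T;F]$.
\end{lemma}

\begin{proof}
We have
\[
L_{[S;E]}=\begin{pmatrix}\gamma I_r&-\bar zE\\-zE^*&L_S+E^*E\end{pmatrix}.
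\]
Taking the Schur complement of $\gamma I_r$ gives \eqref{E:border1}, and the identity $\det(I+XY)=\det(I+YX)$ then gives \eqref{E:border2}. Under the additional hypotheses, \eqref{E:border1} expresses $\det L_{[S;E]}$ and $\det L_{[T;F]}$ as $\gamma^r\Delta_S(y)$ and $\gamma^r\Delta_T(y)$ with the same point $y$. Now apply Lemma~\ref{L:det}.
\end{proof}

\section{Squares and single functions}\label{S:squares}

Fix $\lambda\in[0,1)$. The case $\lambda=0$ is enough for Theorem~\ref{T:function}, but we shall need $\lambda>0$ in the next section. Put $b:=\sqrt{1+\lambda^2}$, and define a matrix and three row vectors by
\[
R:=\begin{pmatrix}\lambda&b&0\\0&\lambda&1\\0&0&0\end{pmatrix},
\qquad
\begin{aligned}
u_1&:=(0,0,1),\\
u_2&:=(0,1,-\lambda)/b,\\
u_3&:=(1,0,0)/b.
\end{aligned}
\]
The construction works because the two expressions in the next lemma have the same modulus.

\begin{lemma}\label{L:cofactor}
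Let $M$ be the adjugate of $L_R(t,z)$, let $\mu_{ij}:=u_iMu_j^*$ and let $\zeta:=z-\lambda$. Then
\[
\mu_{22}-\mu_{11}=|\zeta|^2\quad\text{and}\quad\mu_{13}=\zeta^2.
\]
\end{lemma}

\begin{proof}
With $\alpha:=t+|\zeta|^2$, we have
\[
L_R=\begin{pmatrix}
\alpha&-b\bar\zeta&0\\
-b\zeta&\alpha+b^2&-\bar\zeta\\
0&-\zeta&\alpha+b^2+\lambda(\zeta+\bar\zeta)
\end{pmatrix}.
\]
The matrix $M$ is Hermitian, and
\begin{align*}
M_{22}&=\alpha\bigl(\alpha+b^2+\lambda(\zeta+\bar\zeta)\bigr),& M_{23}&=\alpha\bar\zeta,\\
M_{33}&=\alpha(\alpha+b^2)-b^2|\zeta|^2,& M_{31}&=b\zeta^2.
\end{align*}
Thus $\mu_{13}=M_{31}/b=\zeta^2$ and $\mu_{11}=M_{33}$. Finally,
\begin{align*}
b^2\mu_{22}&=M_{22}-\lambda(M_{23}+M_{32})+\lambda^2M_{33}\\
&=\alpha(\alpha+b^2)+\lambda^2M_{33}=b^2(M_{33}+|\zeta|^2).\qedhere
\end{align*}
\end{proof}

Now let $H$ be a real symmetric tridiagonal $m\times m$ matrix with non-negative diagonal. Write $H=G+W+W^T$, where $G$ is diagonal and $W$ is supported on the superdiagonal. Choose $\tau$ so large that $\tau I\ge G+WW^T$. Then the block matrix
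\[
\Gamma=(\Gamma_{ij}):=\begin{pmatrix}\tau I-G&0&W\\0&G&0\\W^T&0&I\end{pmatrix}
\]
is positive semidefinite. Let $E_1,E_2,E_3$ be the three $m\times3m$ block rows of $\Gamma^{1/2}$, so that $E_iE_j^*=\Gamma_{ij}$. We define
\[
E:=\sum_{i=1}^3u_i\otimes E_i
\quad\text{and}\quad
A(H):=[R\otimes I_{3m};E].
\]
This is a real $10m\times10m$ matrix.

\begin{lemma}\label{L:transfer}
If $H$ and $H'$ are as above and have the same eigenvalues, and if the same $\tau$ is used for both, then $A(H)\sim A(H')$.
\end{lemma}

\begin{proof}
Put $S:=R\otimes I_{3m}$. Then $L_S^{-1}=L_R^{-1}\otimes I_{3m}$, so Lemma~\ref{L:cofactor} gives
\begin{align*}
(\det L_R)\,EL_S^{-1}E^*&=\sum_{i,j}\mu_{ij}\Gamma_{ij}\\
&=(\tau\mu_{11}+\mu_{33})I+|\zeta|^2G+\zeta^2W+\bar\zeta^2W^T.
\end{align*}
Write $\zeta=|\zeta|e^{i\theta}$, and let $D$ be the unitary matrix $\diag(e^{2i\theta},e^{4i\theta},\dots,e^{2mi\theta})$. Then
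\[
|\zeta|^2G+\zeta^2W+\bar\zeta^2W^T=|\zeta|^2D^*HD.
\]
Hence the eigenvalues of $EL_S^{-1}E^*$ depend on $H$ only through its eigenvalues. By \eqref{E:border2}, so does $\det L_{A(H)}$, and Lemma~\ref{L:det} applies.
\end{proof}

The norms of the powers of $A(H)$, on the other hand, are governed by the diagonal of $H$. We exploit this by choosing isospectral matrices with diagonals proportional to $(m,0,\dots,0)$ and $(1,\dots,1)$.

\begin{proposition}\label{P:squares}
Let $\lambda\in[0,1)$. There is a constant $C_\lambda$ such that, for every integer $m\ge2$ and every $c>0$, there are real $10m\times10m$ matrices $A\sim B$ with spectrum $\{0,\lambda\}$ satisfying
\begin{equation}\label{E:squares}
\Bigl|\|A^n\|-c\sqrt m\,\lambda^{n-2}\Bigr|\le C_\lambda,
\qquad
\Bigl|\|B^n\|-c\lambda^{n-2}\Bigr|\le C_\lambda
\qquad(n\ge2),
\end{equation}
where $0^0:=1$. If $\lambda=0$, then $A^4=B^4=0$.
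\end{proposition}

\begin{proof}
Let $J_m$ be the symmetric tridiagonal $m\times m$ matrix with zero diagonal and superdiagonal entries $\sqrt{j(m-j)}$, $1\le j<m$. This is the symmetric form of the classical Sylvester--Kac matrix \cite{Ka}, and its eigenvalues are
\[
1-m,\ 3-m,\ \dots,\ m-1.
\]
Indeed, $J_m$ represents $x\partial_y+y\partial_x$ on the homogeneous polynomials of degree $m-1$, in the basis $\binom{m-1}{j}^{1/2}x^jy^{m-1-j}$, and $(x+y)^j(x-y)^{m-1-j}$ is an eigenvector with eigenvalue $2j-m+1$. Consequently the two matrices
\[
H:=c^2\begin{pmatrix}m&0\\0&J_{m-1}\end{pmatrix}
\quad\text{and}\quad
H':=c^2(I+J_m)
\]
both have the eigenvalues $c^2(2-m),c^2(4-m),\dots,c^2m$. Let $A:=A(H)$ and $B:=A(H')$, with a common $\tau$. By Lemma~\ref{L:transfer}, $A\sim B$.

We have $u_1R=0$. Also $u_2R=(0,\lambda,1)/b$, which is a unit left eigenvector of $R$ for the eigenvalue $\lambda$. So, for $n\ge2$,
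\[
A^n=\begin{pmatrix}0&\lambda^{n-2}\,u_2R\otimes E_2\\0&0\end{pmatrix}
+\begin{pmatrix}0&u_3R^{n-1}\otimes E_3\\0&R^n\otimes I\end{pmatrix}.
\]
Since $E_3E_3^*=I$, the second term has norm at most $C_\lambda:=2\sup_k\|R^k\|<\infty$. Since $E_2E_2^*=G$, the first has the same non-zero singular values as $\lambda^{n-2}G^{1/2}$. Here $G=c^2\diag(m,0,\dots,0)$. The same calculation applies to $B$, with $G=c^2I$, and \eqref{E:squares} follows. If $\lambda=0$, then $R^3=0$, whence $A^4=B^4=0$.
\end{proof}

To pass from $z^2$ to a general function we use the Schwarzian derivative, as Ransford and Raouafi \cite{RR} did for identical pseudospectra. For $\omega\in\CC$, let $\psi_\omega(z):=z/(1+\omega z)$. If $S^4=0$, then, for all scalars $s,a_1,a_2,\dots$,
\begin{equation}\label{E:expansion}
\sum_{j\ge1}a_j\psi_\omega(sS)^j
=sa_1S+s^2(a_2-\omega a_1)S^2+s^3(a_3-2\omega a_2+\omega^2a_1)S^3.
\end{equation}

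\begin{proof}[Proof of Theorem~\ref{T:function}]
Proposition~\ref{P:squares}, with $\lambda=0$ and $c$ large, provides real $10m\times10m$ matrices $S,T$ such that
\begin{equation}\label{E:ST}
S\sim T,\qquad S^4=T^4=0,\qquad\|S^2\|>\kappa\|T^2\|.
\end{equation}
This settles the case $f(z)=z^2$.

In general, the hypothesis on $f$ means that neither $f'$ nor $2f'f'''-3(f'')^2$ vanishes identically. After a translation, we may assume that $0\in\Omega$ and that both are non-zero at $0$. Writing $f(z)=\sum_ja_jz^j$ near $0$, we then have $a_1\ne0$ and $a_2^2\ne a_1a_3$. Choose $\omega$ so that $a_3-2\omega a_2+\omega^2a_1=0$. Then
\[
(a_2-\omega a_1)^2=a_2^2-a_1a_3\ne0.
\]
The matrices $A:=\psi_\omega(sS)$ and $B:=\psi_\omega(sT)$ are nilpotent, and $A\sim B$ by Lemma~\ref{L:det}. By \eqref{E:expansion}, as $s\to\infty$,
\[
s^{-2}f(A)\to(a_2-\omega a_1)S^2
\quad\text{and}\quad
s^{-2}f(B)\to(a_2-\omega a_1)T^2.
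\]
Hence $\|f(A)\|>\kappa\|f(B)\|$ when $s$ is large.
\end{proof}

\section{Powers and transient growth}\label{S:powers}

For a given $c$, the estimates \eqref{E:squares} give a large ratio for only finitely many $n$. The next example takes care of the high powers. It is obtained by bordering a contraction and its transpose with their defect operators.

\begin{proposition}\label{P:cycles}
Let $m\ge2$ be an integer and let $0<\kappa<\sqrt m$. There are real $3m\times3m$ matrices $A\sim B$, of spectral radius $1$, such that $\|B^n\|\to\infty$ and $\|A^n\|>\kappa\|B^n\|$ for all sufficiently large $n$.
\end{proposition}

\begin{proof}
Let $0<\rho<1$, and put
\[
\sigma:=\rho^m,\qquad\xi:=\sqrt{1-\sigma^2},\qquad\eta:=\sqrt{1-\rho^2}.
\]
Let $e_1,\dots,e_m$ be the standard basis of $\CC^m$. Define $U,V$ by $Ue_j=Ve_j=e_{j+1}$ for $j<m$, together with $Ue_m=e_1$ and $Ve_m=\sigma e_1$. Set
\[
S:=\begin{pmatrix}V&\xi\eta\,e_1e_m^T\\0&\rho U\end{pmatrix}
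\quad\text{and}\quad T:=S^T.
\]
Transposition preserves singular values, so $S\sim T$. For $x,y\in\CC^m$, we have
\begin{align*}
\|(x,y)\|^2-\|S(x,y)\|^2
&=|x_m|^2-|\sigma x_m+\xi\eta y_m|^2+\eta^2\|y\|^2\\
&=|\xi x_m-\sigma\eta y_m|^2+\eta^2\sum_{j<m}|y_j|^2.
\end{align*}
Thus $I-S^*S$ is positive semidefinite of rank $m$. The same is true of $I-T^*T$, which has the same eigenvalues. Choose real $m\times2m$ matrices $E,F$ with $E^*E=I-S^*S$ and $F^*F=I-T^*T$. The last display and the identity $T(0,y)=(0,\rho U^Ty)$ show that
\begin{equation}\label{E:defect}
\|E(x,0)\|=\xi|x_m|
\quad\text{and}\quad
\|F(0,y)\|=\eta\|y\|.
\end{equation}
For $c>0$, let
\[
A:=\rho^{-1}[S;cE]\quad\text{and}\quad B:=\rho^{-1}[T;cF].
\]
By Lemma~\ref{L:border}, $A\sim B$.

We next compute the powers of $S$. Both $V^m$ and $(\rho U)^m$ equal $\sigma I$, and
\[
\sum_{j=0}^{m-1}V^{m-1-j}e_1e_m^T(\rho U)^j=\diag(\rho^{m-1},\dots,\rho,1)=:D.
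\]
Therefore
\[
S^m=\sigma I+\xi\eta Z,\quad\text{where }Z:=\begin{pmatrix}0&D\\0&0\end{pmatrix}.
\]
The matrix $Z$ commutes with $S$, and $Z^2=0$. So all eigenvalues of $S$ have modulus $\rho$, and $A,B$ have spectral radius $1$. Moreover, for $0\le l<m$,
\begin{equation}\label{E:asymp}
S^{km+l}=k\sigma^{k-1}\xi\eta\,\bigl(S^lZ+O(1/k)\bigr)\quad(k\to\infty).
\end{equation}
Since $S$ is invertible, $S^lZ\ne0$, and hence $\|B^n\|\ge\rho^{-n}\|S^n\|\to\infty$.

We have $S^lZ(x,y)=(V^lDy,0)$, and the last coordinate of $V^lDy$ is $\rho^ly_{m-l}$. So \eqref{E:defect} gives
\[
\|ES^lZ\|=\xi\rho^l\ge\xi\sigma.
\]
On the other hand, $(S^lZ)^T$ is a contraction with range in $0\oplus\CC^m$, so \eqref{E:defect} gives
\[
\|F(S^lZ)^T\|\le\eta.
\]
By \eqref{E:calculus},
\[
\rho^{n+1}\|A^{n+1}\|\ge c\|ES^n\|
\quad\text{and}\quad
\rho^{n+1}\|B^{n+1}\|\le c\|FT^n\|+\|T^n\|.
\]
Combining these estimates with \eqref{E:asymp} and its transpose, we obtain
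\[
\liminf_{n\to\infty}\frac{\|A^n\|}{\|B^n\|}\ge\frac{c\xi\sigma}{c\eta+1}.
\]
As $\rho\to1$, we have $\sigma\to1$ and $\xi^2/\eta^2=1+\rho^2+\dots+\rho^{2m-2}\to m$. So the right-hand side exceeds $\kappa$ if we first choose $\rho$ close to $1$ and then choose $c$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:powers}]
(i) Let $A,B$ be as in Proposition~\ref{P:cycles}, and choose $n_0$ so that $\|A^n\|>\kappa\|B^n\|$ for $n\ge n_0$. For $0<\theta<1$, the supremum $\sup_n\theta^n\|B^n\|$ is attained, and it tends to infinity as $\theta\to1$. If $\theta$ is close to $1$, it is therefore attained at some $n\ge n_0$. The pair $\theta A,\theta B$ then has the required properties.

(ii) Let $A_1,B_1$ be the matrices of Proposition~\ref{P:squares}, with $\lambda=1/2$ and with $c$ still to be chosen. By \eqref{E:squares},
\[
\|A_1^n\|\ge\sqrt m\,\|B_1^n\|-(\sqrt m+1)C_{1/2}\quad(n\ge2).
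\]
Hence there is a number $h>0$, independent of $c$, such that
\begin{equation}\label{E:threshold}
\|A_1^n\|>\kappa\|B_1^n\|\quad\text{whenever }n\ge2\text{ and }\|B_1^n\|\ge h.
\end{equation}
Let $A_2,B_2$ be the matrices of Proposition~\ref{P:cycles}, and choose $n_0$ so that
\[
\|A_2^n\|>\kappa\|B_2^n\|\quad\text{and}\quad\|B_2^n\|\ge h\qquad(n\ge n_0).
\]
Now take $c$ so large that $\|B_1^n\|\ge\max(h,\|B_2^n\|)$ for $2\le n<n_0$. Put $A:=A_1\oplus A_2$ and $B:=B_1\oplus B_2$. These are $13m\times13m$ matrices with $A\sim B$.

Let $n\ge2$. If $\|B_1^n\|\ge\|B_2^n\|$, then $\|B^n\|=\|B_1^n\|\ge h$, and \eqref{E:threshold} applies. If not, then $n\ge n_0$ and $\|B^n\|=\|B_2^n\|$. In both cases $\|A^n\|>\kappa\|B^n\|>0$.

Finally, $A,B$ have spectral radius $1$ and $\|B^n\|\to\infty$, so we can multiply them by a number $\theta<1$ exactly as in (i). This leaves the ratios $\|A^n\|/\|B^n\|$ unchanged.
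\end{proof}

\section{Families of functions}\label{S:family}

We assume, as we may, that $0\in\Omega$. To a function $f(z)=\sum_ja_jz^j$, holomorphic near $0$, we attach the linear functional $\Lambda_f$ on the polynomial ring $\CC[w]$ given by
\[
\Lambda_f(w^{j-1}):=a_j\quad(j\ge1).
\]
It determines $f$ up to an additive constant. Two lemmas are needed for Theorem~\ref{T:family}. The first takes over the role that the Schwarzian derivative played in Section~\ref{S:squares}.

\begin{lemma}\label{L:ideal}
Let $\cF$ be a non-empty finite set of holomorphic functions on $\Omega$ that is not of M\"obius type. Then there exist $q\in\CC[w]$ and $\omega\in\CC$ such that the functionals
\[
\ell_j(f):=\Lambda_f\bigl((w-\omega)^{j-1}q\bigr)\quad(j=1,2,3)
\]
have the following property: $\ell_2$ does not vanish identically on $\cF$, but at least one of $\ell_1,\ell_3$ does.
\end{lemma}

\begin{proof}
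Suppose that there are no such $q,\omega$. Let $\mathcal J:=\bigcap_{f\in\cF}\ker\Lambda_f$, a subspace of finite codimension in $\CC[w]$. Then, for all $q$ and $\omega$,
\[
q\in\mathcal J\ \Rightarrow\ (w-\omega)q\in\mathcal J
\qquad\text{and}\qquad
(w-\omega)^2q\in\mathcal J\ \Rightarrow\ (w-\omega)q\in\mathcal J.
\]
By the first implication, $\mathcal J$ is an ideal, necessarily non-zero. By the second, its generator has only simple zeros, say $\omega_1,\dots,\omega_d$, where $d\ge0$. The functionals $\Lambda_f$ $(f\in\cF)$ thus have the same common kernel as the evaluations at $\omega_1,\dots,\omega_d$, and so they have the same linear span. Evaluation at $\omega_k$ is the functional attached to the M\"obius map $z/(1-\omega_kz)$. Hence these $d$ maps, together with $1$, form a basis of the span of $\cF\cup\{1\}$. This contradicts the hypothesis.
\end{proof}

Let $P,Q$ be seminorms on the space of all holomorphic functions on $\Omega$. We call $(P,Q)$ \emph{$N$-attainable} if there are nilpotent $N\times N$ matrices $A_c\sim B_c$, indexed by $c>0$, such that, for every $f$,
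\[
\|f(A_c)\|/c\to P(f)\quad\text{and}\quad\|f(B_c)\|/c\to Q(f)\qquad(c\to\infty).
\]
If $(P,Q)$ is $N$-attainable, $(P',Q')$ is $N'$-attainable and $h>0$, then
\begin{equation}\label{E:max}
\bigl(\max(hP,P'),\ \max(hQ,Q')\bigr)\text{ is $(N+N')$-attainable},
\end{equation}
as one sees from the matrices $A_{hc}\oplus A'_c$ and $B_{hc}\oplus B'_c$.

\begin{lemma}\label{L:attain}
Let $S\sim T$ be nilpotent $N\times N$ matrices, and let $q$ be a non-zero polynomial of degree $d$. Then the pair
\[
P(f):=\Bigl\|\sum_{j\ge1}\Lambda_f(w^{j-1}q)S^j\Bigr\|,
\qquad
Q(f):=\Bigl\|\sum_{j\ge1}\Lambda_f(w^{j-1}q)T^j\Bigr\|
\]
is $2^{d+1}N$-attainable.
\end{lemma}

\begin{proof}
We use induction on $d$. If $q$ is constant, take $A_c:=[S;cqS]$ and $B_c:=[T;cqT]$. Then $A_c\sim B_c$ by Lemma~\ref{L:border}, and the required limits follow from \eqref{E:calculus}.

Now let $q=(w-\omega)\tilde q$, and let $\tilde A_c,\tilde B_c$ be matrices that work for $\tilde q$. Choose positive integers $k=k(c)$ tending to infinity so slowly that $\|\tilde A_k\|=\|\tilde B_k\|\le\log c$ for large $c$. Set
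\[
A_c:=\bigl[\tilde A_k;(c/k)(I-\omega\tilde A_k)\bigr]
\quad\text{and}\quad
B_c:=\bigl[\tilde B_k;(c/k)(I-\omega\tilde B_k)\bigr].
\]
These are nilpotent, and $A_c\sim B_c$ by Lemma~\ref{L:border}. Since $f(\tilde A_k)$ is a fixed Taylor polynomial of $f$ evaluated at $\tilde A_k$, the diagonal blocks of $f(A_c)$ are $o(c)$. By \eqref{E:calculus}, the upper right block is $(c/k)g(\tilde A_k)$, where $g(z):=(1-\omega z)f_1(z)$. For $j\ge1$, the $j$-th Taylor coefficient of $g$ is $a_{j+1}-\omega a_j$, so $\Lambda_g(p)=\Lambda_f((w-\omega)p)$ for every polynomial $p$. Therefore
\[
\lim_{c\to\infty}\frac{\|f(A_c)\|}{c}
=\lim_{k\to\infty}\frac{\|g(\tilde A_k)\|}{k}
=\Bigl\|\sum_{j\ge1}\Lambda_g(w^{j-1}\tilde q)S^j\Bigr\|=P(f).
\]
The argument for $B_c$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:family}]
(i) Let $\cG\subset\cF$ be of M\"obius type. A M\"obius map plus a constant is again a M\"obius map, so the span of $\cG$ itself is spanned by functions $g_1,\dots,g_d$, each of which is constant or M\"obius. If $A\sim B$, then $\|g_j(A)\|=\|g_j(B)\|$ by Lemma~\ref{L:det}. Expressing the members of $\cG$ in terms of the $g_j$, and conversely, we find constants $C_1,C_2$, depending only on $\cG$, such that
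\[
\max_{f\in\cG}\|f(A)\|\le C_1\max_j\|g_j(A)\|=C_1\max_j\|g_j(B)\|\le C_1C_2\max_{f\in\cG}\|f(B)\|.
\]
A function $f$ attaining the last maximum satisfies $\|f(A)\|\le C_1C_2\|f(B)\|$.

(ii) It is enough to find $K=K(\cF)$ such that, for all $m\ge2$ and $0<\kappa<\sqrt m$, some $Km$-attainable pair satisfies $P(f)>\kappa Q(f)$ for every $f\in\cF$. We argue by induction on the cardinality of $\cF$. For the empty family, we take $K=0$ and $P=Q=0$.

Let $\cF$ be non-empty, and take $q,\omega,\ell_1,\ell_2,\ell_3$ from Lemma~\ref{L:ideal}. Let $d$ be the degree of $q$. The set $\cF':=\{f\in\cF:\ell_2(f)=0\}$ is a proper subset of $\cF$, and it has no subset of M\"obius type. By induction, there is a $K(\cF')m$-attainable pair $(P',Q')$ with $P'>\kappa Q'$ on $\cF'$.

Let $S,T$ be as in \eqref{E:ST}. For $s>0$, apply Lemma~\ref{L:attain} to the matrices $\psi_\omega(sS),\psi_\omega(sT)$ and the polynomial $s^{-2}q$. In view of \eqref{E:expansion}, this shows that the pair
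\begin{align*}
P_s(f)&:=\bigl\|s^{-1}\ell_1(f)S+\ell_2(f)S^2+s\ell_3(f)S^3\bigr\|,\\
Q_s(f)&:=\bigl\|s^{-1}\ell_1(f)T+\ell_2(f)T^2+s\ell_3(f)T^3\bigr\|
\end{align*}
is $(10\cdot2^{d+1}m)$-attainable. We let $s\to0$ if $\ell_1$ vanishes on $\cF$. Otherwise $\ell_3$ vanishes on $\cF$, and we let $s\to\infty$. In either case
\begin{equation}\label{E:limit}
P_s(f)\to|\ell_2(f)|\,\|S^2\|
\quad\text{and}\quad
Q_s(f)\to|\ell_2(f)|\,\|T^2\|
\qquad(f\in\cF).
\end{equation}
Fix $h>0$ so large that $h|\ell_2(f)|\,\|S^2\|>\kappa Q'(f)$ for all $f\in\cF\setminus\cF'$, and put
\[
P:=\max(hP_s,P')\quad\text{and}\quad Q:=\max(hQ_s,Q').
\]
In the limit \eqref{E:limit}, the strict inequality $P(f)>\kappa Q(f)$ holds on $\cF'$ by the choice of $(P',Q')$, and on $\cF\setminus\cF'$ by \eqref{E:ST} and the choice of $h$. Since $\cF$ is finite, it holds throughout $\cF$ for some $s\in(0,\infty)$. By \eqref{E:max}, the pair $(P,Q)$ is $Km$-attainable with $K:=10\cdot2^{d+1}+K(\cF')$. This number depends only on $\cF$, so the induction is complete.
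\end{proof}

\end{document}
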